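# GEOMETRY OF CONVEX POLYNOMIAL CONSTRAINTS: REDUCTION TO CONES OF DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

Every convex polynomial inequality is shown to be equivalent, with auxiliary variables, to finitely many constraints over closed convex cones of dimension at most three. For degree at most four, in any number of variables, ice-cream cones suffice. In general the cones cannot be tame: we construct a convex polynomial in three variables whose epigraph is not represented by finitely many cones of dimension at most four definable in an o-minimal structure. In particular, it has no representation by second-order, power and exponential cones. The positive results are exact and need no constraint qualification, but they give no bound on the number of cones.

*Key words:* Convex Polynomials, Faithfully Convex, Ice-cream Cone, Conic Representation, Superposition, Real Closed Fields.

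## 1. Introduction

This paper concerns the program

$$\text{(P)}\qquad f^0(x)\to\min\quad\text{s.t.}\quad f^k(x)\le 0,\quad k=1,\dots,m,$$

in which every $f^k$ is a convex polynomial on $\mathbb R^n$.

Such functions are faithfully convex in the sense of Rockafellar [18], so their directions of constancy do not depend on the point. Wolkowicz [26] used this fact to regularize (P), replacing the constraints that vanish on the feasible set by linear ones. We ask how far all the constraints can be replaced by simple ones, if auxiliary variables are allowed.

The simplest nonlinear constraints are those of the form $\tau h(\xi/\tau)\le\eta$, with $h$ a convex function of one variable. These describe the convex cones of dimension three. They include the ice-cream, power and exponential cones, on which much of conic modelling is built (see e.g. [4]). The question is a convex version of Hilbert's thirteenth problem. There, superpositions suffice if continuous functions are allowed (Kolmogorov [15]), but not under smoothness restrictions (Vitushkin [24]). Polynomials are trivial in that problem. They are not trivial here, since multiplication is not a convex operation.

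The closest positive results need additional hypotheses. Helton and Nie [13] obtained semidefinite representations under sos-convexity or curvature assumptions. Scheiderer showed that ice-cream cones represent all closed convex semialgebraic sets in the plane [21], and all compact ones with Nash-smooth boundary of strictly positive curvature [22].

On the negative side, some convex semialgebraic sets have no semidefinite representation [6, 20]. Fawzi [11], Averkov [2] and Saunderson [19] exclude representations by small cones for sets whose faces overlap in many ways. A strictly convex set has no such faces.

We prove the following.

1. The epigraph of every convex polynomial is represented by finitely many cones of dimension at most three, which depend on the polynomial (Theorem 5.2(a)).
2. For degree at most four, ice-cream cones suffice. For degree $d$, semidefinite blocks of order $\lfloor d/4\rfloor+2$ suffice, whatever the number of variables (Theorem 5.2(b), (c)).
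3. Some convex polynomial in three variables has no representation by tame cones of dimension at most four (Theorem 7.1). As a consequence, the theorem of [22] fails if the curvature may vanish at two points (Corollary 7.1).

These are existence results. We bound neither the number of cones nor the degree of the example.

Section 2 contains preliminaries, including a quantitative form of faithful convexity. Section 3 introduces certificates in a tensor product of real closed fields, a setting due to Scheiderer [21]. Section 4 proves the basic lemma, and Section 5 derives the representations. Section 6 gives a necessary condition for tame representations, and Section 7 constructs a polynomial that violates it. The last two sections do not depend on Sections 3–5.

## 2. Preliminaries

A set $S$ is *represented by* the closed convex cones $C_1,\dots,C_l$ if there are affine maps $\pi_j$ such that

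$$S=\{x:\ \text{for some } u,\ \pi_j(x,u)\in C_j\ \text{for all } j\}.$$

Linear equations and inequalities are always allowed. The cones are *tame* if they are definable in one o-minimal expansion of the real field [9]. By [25], this covers any finite collection of semialgebraic, power and exponential cones. The *ice-cream cone* is the cone of positive semidefinite $2\times2$ matrices. Copies of it represent every second-order cone [4].

A *kernel* is a function $M(x,y)$ on a product of two sets. It has *rank* at most $k$ if it is a sum of $k$ products $\alpha(x)\beta(y)$. The kernel of a differentiable convex function $f$ is

$$D(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y).$$

The next lemma is one half of the factorization theorem of [12].

**Lemma 2.1.** *Suppose that $D(x,y)=\sum_j\alpha_j(x)\cdot\beta_j(y)$ on $\mathbb R^n\times\mathbb R^n$, where $\alpha_j(x)\in C_j$ and $\beta_j(y)$ lies in the dual cone $C_j^*$. Then the $C_j$ represent $\operatorname{epi}f$.*

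**Proof.** Let $E$ be the affine hull of the points $(x,f(x),\alpha_1(x),\dots,\alpha_l(x))$. For each $y$, every $(x,t,\alpha)\in E$ satisfies

$$t-f(y)-\nabla f(y)\cdot(x-y)=\sum_j\alpha_j\cdot\beta_j(y).$$

If all $\alpha_j\in C_j$, the choice $y=x$ gives $t\ge f(x)$. So $f(x)\le t'$ if and only if there is such a point with $t\le t'$. ∎

A *form* is a finite sum $\Theta(s,t)=\sum c_\theta s^\theta t^{2-\theta}$, for $s,t\ge0$, with real coefficients and rational exponents $\theta\in[0,2]$. Let $\mathcal F$ be the space of forms, and $\mathcal F_2$ the subspace of those that vanish to second order at $s=t$.

Fix an even $d\ge2$. A form is *basic* if $\Theta\ge c(s-t)^2$ for some $c>0$ and its exponents lie in

$$\{0,2\}\cup\{1/j:\ 1\le j\le d/2\}.$$

It is *admissible* if it is a basic form plus a sum of squares of binomials $c(s^at^{1-a}-s^bt^{1-b})$, with rational $a,b\in[0,1]$.

**Lemma 2.2.** *Let $\Theta$ be admissible. Suppose that $\Theta'\in\mathcal F_2$, or that $\Theta(1,1)>0$ and $\Theta'\in\mathcal F$. Then $\Theta+\varepsilon\Theta'$ is admissible for small $|\varepsilon|$.*

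**Proof.** Let $\Theta'\in\mathcal F_2$. For a suitable integer $r$, both $\Theta'$ and $(s-t)^2$ equal $(s^{1/r}-t^{1/r})^2$ times a homogeneous polynomial of degree $2r-2$ in $s^{1/r},t^{1/r}$. For $(s-t)^2$, all coefficients of this polynomial are positive. So, given $c>0$, the form $c(s-t)^2+\varepsilon\Theta'$ is a sum of squares of binomials for small $|\varepsilon|$. A basic form stays basic when a small multiple of $(s-t)^2$ is subtracted, and this proves the first case.

If $\Theta(1,1)>0$, the basic part is positive off the origin, so it may also be perturbed by $s^2$ and $t^2$. Finally, $\mathcal F=\mathcal F_2+\mathbb Rs^2+\mathbb Rt^2$. ∎

All real closed fields below contain $\mathbb R$, and we use the Tarski–Seidenberg principle freely [5]. We write:

- $a\lesssim b$ if $|a|\le C|b|$ for some real $C$;
- $a\ll b$ if this holds for every real $C>0$;
- $a\asymp b$ if $a\lesssim b\lesssim a$.

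An element $a$ is *finite* if $a\lesssim1$, and *infinitesimal* if $a\ll1$. A finite element is a real number, its *standard part*, plus an infinitesimal.

A convex polynomial that is constant on a segment is constant on every parallel line [26, Lemma 2.1(e)]. So if it is nonnegative and vanishes at $0$, its zeros form a subspace. We call it *definite* if this subspace is $\{0\}$. It is then strictly convex and grows superlinearly.

Until the end of Section 4, $f$ is a real convex polynomial of degree at most $d$ that is affine on no line. We call a vector $v$ *short for* $(x,z)$ if $D(z+\sqrt h\,v,z)\lesssim h$, where $h=D(x,z)$.

**Lemma 2.3.** *The following hold over every real closed field.*

(a) *Given $z$ and $h>0$, there is an invertible matrix $T$ such that $G(\xi)=D(z+T\xi,z)/h$ has finite coefficients and a definite standard part. The value $G(\xi)$ is finite, or infinitesimal, exactly when $\xi$ is.*

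(b) *$D(x,y)\asymp D(y,x)$ and $D(x,y)\lesssim D(x,z)+D(y,z)$.*

(c) *Let $v$ be short for $(x,z_0)$ and let $D(x,z)\lesssim D(x,z_0)$. Then $v$ is short for $(x,z)$, and $v\cdot(\nabla f(x)-\nabla f(z))\lesssim\sqrt{D(x,z)}$.*

**Proof.** (a) Over $\mathbb R$, the set $\{\xi:D(z\pm\xi,z)\le h\}$ is a symmetric convex body. By John's theorem we can choose $T$ so that $0\le G\le1$ on the unit ball and $\max G(\pm\xi)\ge1$ for $|\xi|=\sqrt n$. The coefficients of $G$ are then bounded in terms of $n$ and $d$. These statements transfer to every real closed field. The standard part of $G$ vanishes on no line through $0$, so it is definite. The last assertion follows by convexity.

(b) Apply (a) at $z$ with $h=D(x,z)+D(y,z)$. Both points become finite, so $D(x,y)\lesssim h$. The choice $z=x$ gives the symmetry.

(c) Let $h=D(x,z)$, which we may assume positive, and $h_0=D(x,z_0)$. In the coordinates of (a) for $(z_0,h_0)$, both $z$ and $\sqrt{h_0}\,v$ are finite. Taylor's formula gives $D(z+\sqrt h\,v,z)/h_0\lesssim h/h_0$, so $v$ is short for $(x,z)$. In the coordinates for $(z,h)$, both $x$ and $\sqrt h\,v$ are then finite. So is the derivative of $G$ at this point in this direction, which is the last assertion. ∎

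## 3. Certificates

A *frame* $(K,R,R')$ consists of a real closed field $K$ and two real closed extensions of it. In the ring $A=R\otimes_KR'$, let $B$ consist of the sums of products $a\otimes a'$ of finite elements. Let $N$ consist of those sums in which each product has an infinitesimal factor.

The fields $R$ and $R'$ embed over $K$ in a common real closed field, so $B=\mathbb R\oplus N$. Let $B^+$ be the set of elements of $B$ with positive real part. The identity

$$\varepsilon+a\otimes a'=\tfrac12(\varepsilon+a)\otimes(1+a')+\tfrac12(\varepsilon-a)\otimes(1-a')\tag{3.1}$$

shows that every element of $B^+$ is a sum of products of nonnegative elements (cf. [21]).

A *pair* is an element $(\psi,\psi')$ of $R\times R'$, denoted simply by $\psi$. We put $\Delta\psi=\psi\otimes1-1\otimes\psi'$. If both entries are positive, we put $\Theta(\psi)=\Theta(\psi\otimes1,1\otimes\psi')$. Products of subsets of $A$ denote finite sums of products.

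A *certificate* for $M\in A$ is an identity

$$M=\sum_jb_j\Theta_j(\psi_j),\qquad b_j\in B^+,$$

in which each $\Theta_j$ is admissible and each $\psi_j$ is positive. If $\Theta_j=(s-t)^2$, the pair $\psi_j$ may be arbitrary.

Given a certificate, let $\mathcal D$ be the $B$-module generated by the products $\Delta\psi_j\Delta\psi_k$ and the elements $\Theta'(\psi_j)$. In the latter, $\psi_j$ is positive and $\Theta'$ is related to $\Theta_j$ as in Lemma 2.2.

**Lemma 3.1.** (a) *Let $E\in N\mathcal D$, or let $E$ be a sufficiently small real multiple of a given element of $\mathcal D$. Then $M+E$ has a certificate. Its pairs are the $\psi_j$ and some of the $\psi_j\pm\psi_k$, the latter with the form $(s-t)^2$.*

(b) *A pair $\chi$ with $(\Delta\chi)^2\in\mathcal D$ can be inserted in the certificate for $M$, with the form $(s-t)^2$.*

**Proof.** (a) We can share out each $b_j$ among the finitely many terms of $E$. So it suffices to treat one generator, with a coefficient $\mu\in B$ whose real part is small. For $\Theta'(\psi_j)$, use Lemma 2.2 and

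$$b\Theta+\mu\Theta'=\sum_\pm\Big(\frac b2\pm\frac{\mu}{2\varepsilon}\Big)(\Theta\pm\varepsilon\Theta').$$

For a product, split off $\varepsilon(\Delta\psi_j)^2+\varepsilon(\Delta\psi_k)^2$ by Lemma 2.2. Its sum with $\mu\Delta\psi_j\Delta\psi_k$ is

$$\sum_\pm(\varepsilon/2\pm\mu/4)\,(\Delta(\psi_j\pm\psi_k))^2.$$

(b) Apply (a) to $E=-\varepsilon(\Delta\chi)^2$. ∎

Call a positive element of $R$ or $R'$ *new* if it is not $\asymp$ to any element of $K$.

Let $q,q'$ be new elements that make the same cut in $K$. Let $L$ be the real closure of $K(q)$ in $R$. There is a $K$-embedding $a\mapsto a'$ of $L$ in $R'$ that sends $q$ to $q'$, and we regard $a\in L$ as the pair $(a,a')$. Then $(L,R,R')$ is a frame. The natural map $A\to A_L$ is denoted by a bar. It maps $B$ onto $B_L$ and $N$ onto $N_L$.

Let $\partial$ be a $K$-linear derivation of $R$ with $\partial q=q$. It acts on $A$ through the first factor.

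**Lemma 3.2.** *Suppose that $U\in N\mathcal F(q)$ and $\overline U=\overline{\partial U}=0$. Then any finite set of infinitesimals of $L$ lies in a finite set $\mathcal A$ of infinitesimals of $L$ such that $U$ and all $(\Delta(qa))^2$, $a\in\mathcal A$, belong to*

$$\mathcal E=N\mathcal F_2(q)+NY^2,\qquad\text{where}\quad Y=B\Delta q+\sum_{a\in\mathcal A}B\Delta(qa).$$

**Proof.** (i) We first show that every $b\in B$ with $\bar b=0$ lies in $\sum B\Delta a$, where $a$ runs over the infinitesimals of $L$.

Write $b=\sum\alpha_i\otimes\beta_i$ with finite factors. Over the valuation ring $O_L$ of finite elements of $L$, the $\alpha_i$ generate a torsion-free, hence free, module. Express them as $\alpha_i=\sum_ja_{ij}e_j$ in a basis. Then $\bar b=0$ gives $\sum_ia_{ij}'\beta_i=0$ for each $j$. Hence

$$b=\sum_{i,j}\Delta a_{ij}\,(e_j\otimes\beta_i).$$

Subtracting standard parts from the $a_{ij}$ changes nothing.

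(ii) Let $O_0$ be the ring of finite sums of finite monomials $kq^\alpha$, with $k\in K$ and $\alpha\in\mathbb Q$. Since $q$ is new, the valuation ring of $L_0=K(q^{\mathbb Q})$ is a localization of $O_0$. The field $L$ is henselian, and it is algebraic and immediate over $L_0$. The residue characteristic is zero, so $L$ is the henselization of $L_0$ [10]. Thus $O_L$ is a filtered limit of étale $O_0$-algebras [16].

It follows that any finite set of infinitesimals of $L$ lies in a finite set $\mathcal A$ of infinitesimals for which $O_0[\mathcal A]$ is unramified over $O_0$. The diagonal ideal of such an algebra equals its square. Hence $J=\sum_{a\in\mathcal A}B\Delta a$ satisfies

$$J\subset J^2+J_0,\qquad J_0=\sum_{c\in O_0}B\Delta c.$$

Note also that $J\subset N$.

(iii) Put $s=q\otimes1$ and $t=1\otimes q'$, so that $Y=B\Delta q+sJ$. By taking roots, we see that $J_0$ is generated by the $\Delta c$ with $c=kq^\alpha$ infinitesimal and $0<|\alpha|\le1$. Such a $\Delta c$ lies in $N\,(1-(t/s)^{|\alpha|})$. Therefore

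$$s\Delta q\,J_0\subset N\mathcal F_2(q),\qquad s^2J_0\subset N\mathcal F_2(q)+Ns\Delta q.$$

Together with (ii), this gives successively

$$s\Delta q\,J\subset\mathcal E,\qquad s^2J^2\subset\mathcal E,\qquad s^2J\subset\mathcal E+Ns\Delta q.\tag{3.2}$$

Since $\Delta(qa)=s\Delta a+(1\otimes a')\Delta q$, its square lies in $\mathcal E$.

Finally, $\mathcal F=\mathcal F_2+\mathbb Rs^2+\mathbb Rs(s-t)$. So $U\equiv\mu_0s^2+\mu_1s\Delta q$ modulo $\mathcal E$, with $\mu_0,\mu_1\in N$. From $\overline U=0$ we get $\bar\mu_0=0$. By (i) we may enlarge $\mathcal A$ so that $\mu_0\in J$. Then (3.2) gives $U\equiv\mu_2s\Delta q$ with $\mu_2\in N$.

The set $\mathcal E$ lies in the square of the kernel of $A\to A_L$. So $0=\overline{\partial U}=\bar\mu_2q^2$. After one more enlargement, $\mu_2\in J$ and $U\in\mathcal E$. ∎

## 4. A basic lemma

For $x\in R^n$ and $y\in R'^{\,n}$, put

$$\mathbf D=f(x)\otimes1-1\otimes f(y)-\sum_i(x_i\otimes1-1\otimes y_i)(1\otimes\partial_if(y)).$$

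For $v\in K^n$, let $\chi_v$ be the pair $(v\cdot\nabla f(x),\ v\cdot\nabla f(y))$.

**Lemma 4.1.** *Let $z_0\in K^n$, and let $V\subset K^n$ be a finite set of vectors that are short for $(x,z_0)$ and for $(y,z_0)$. Then $\mathbf D$ has a certificate such that:*

(a) *$\psi_j^2\lesssim D(x,z_0)$ and $\psi_j'^{\,2}\lesssim D(y,z_0)$ for all $j$;*

(b) *each $\chi_v$, $v\in V$, is a real linear combination of the $\psi_j$ plus a pair $(k,k)$ with $k\in K$.*

**Proof.** We use induction on the transcendence degree of $K(x)$ over $K$. If it is zero, the proof ends with step (iii).

**(i) We may assume that $K$ and $R$ are Hahn series fields, and likewise $K$ and $R'$.**

By Kaplansky's theorem [14], $K$ embeds over $\mathbb R$ in a Hahn field $\hat K=\mathbb R((\Gamma_0))$. Since $K$ is an elementary substructure of $\hat K$, the latter embeds over $K$ in an ultrapower ${}^*K$ [8]. By [14] again, the corresponding ultrapowers ${}^*R$ and ${}^*R'$ embed over $\hat K$ in real closed Hahn fields whose exponent groups contain $\Gamma_0$. The hypotheses persist, and the transcendence degree does not increase.

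Suppose that the conclusion holds in this Hahn frame. Fix the forms and all real constants. Replace the infinitesimality of the factors in the $b_j$ by real bounds, small enough to ensure $b_j\in B^+$. An identity $\sum a_i\otimes a_i'=0$ holds exactly when $\Pi a=a$ and $\Pi^{\mathsf T}a'=0$ for some matrix $\Pi$ over the base field.

The conclusion thus becomes two finite semialgebraic systems, one in each extension field. They share only unknowns from the base field. Keeping those fixed, we can solve the systems in ${}^*R$ and ${}^*R'$ by the Tarski–Seidenberg principle. By Łoś's theorem, we can then solve them in $(K,R,R')$.

**(ii) Choice of a centre.**

Let $z_x\in K^n$ consist of the terms of $x$ with exponents in $\Gamma_0$. Then $D(x,z_x)$ is zero or new. For suppose that $D(x,z_x)\asymp k$ with $0<k\in K$, and apply Lemma 2.3(a) over $K$. The vector $T^{-1}(x-z_x)$ is finite and not infinitesimal, yet it has no term with exponent $0$. This is impossible.

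By Lemma 2.3(b), it follows that

$$D(x,z)\asymp D(x,z_x)+D(z_x,z)\qquad\text{for all } z\in K^n.$$

Define $z_y$ likewise. Let $z=z_y$ if $D(z_y,z_0)\le D(z_x,z_0)$, and let $z=z_x$ otherwise. Then

$$h=D(x,z)\lesssim D(x,z_0),\qquad h'=D(y,z)\lesssim D(y,z_0),$$

and at least one of $h,h'$ is zero or new. We subtract $v\cdot\nabla f(z)$ from both entries of $\chi_v$. By Lemma 2.3(c), the entries are then $\lesssim\sqrt h$ and $\lesssim\sqrt{h'}$.

In any basis of $K^n$, let $g(\cdot)=D(z+\cdot\,,z)$. Let $\xi=x-z$, $\xi'=y-z$, $p=\nabla g(\xi)$ and $p'=\nabla g(\xi')$. Then

$$\mathbf D=D(x,z)\otimes1+1\otimes D(z,y)-\sum_i\xi_i\otimes p_i'.\tag{4.1}$$

**(iii) Suppose that $h$ or $h'$ is zero, or that some $k\in K$ lies weakly between them.**

If $h=h'=0$, the empty certificate will do. Otherwise we claim that $\mathbf D$ is an element of $B^+$ times the larger of $h\otimes1$ and $1\otimes h'$. This is clear if one of them is zero.

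In the remaining case $k>0$. Use the coordinates of Lemma 2.3(a) for $(z,k)$ and divide by $k$, so that $k=1$. One of $h,h'$ is now infinite or infinitesimal.

At an infinite point $\zeta$ we have $|\zeta|\ll G(\zeta)$, by convexity and superlinear growth. We also have $|\nabla G(\zeta)|\ll G(\zeta)$. Indeed, for every real vector $e$,

$$e\cdot\nabla G(\zeta)\le G(e)+\big(\zeta\cdot\nabla G(\zeta)-G(\zeta)\big)\le CG(\zeta),$$

where $C$ is independent of $e$, by Lemma 2.3(b). At finite points $\nabla G$ is finite, and at infinitesimal points it is infinitesimal. So the last sum in (4.1), and the smaller of the first two terms, lie in $N$ times the larger term. This proves the claim.

We have a certificate with the single pair $(\sqrt h,0)$ or $(0,\sqrt{h'})$. Each $(\Delta\chi_v)^2$ lies in its module $\mathcal D$, and Lemma 3.1(b) finishes this case.

**(iv) From now on $h,h'$ are new and make the same cut in $K$.**

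We need a normal form, analogous to that of Schulz [23]. Take $T$ for $(z,h)$ from Lemma 2.3(a). Since $K$ is spherically complete, the ultrametric norm on $K^n$ given by the order of magnitude of $|T^{-1}e|$ has an orthogonal basis $e_1,\dots,e_n$. That is,

$$\Big|T^{-1}\sum_ik_ie_i\Big|\asymp\max_i|T^{-1}k_ie_i|\qquad\text{for } k_i\in K.$$

Write $g(\tau e_i)=\sum_{l=2}^dc_l\tau^l$, with $c_l\in K$. At $\tau=1/|T^{-1}e_i|$ we have $\max_l|c_l|\tau^l\asymp h$. So, after scaling $e_i$ by an element of $K$, this $\tau$ satisfies $\tau\asymp h^{w_i}$, where $1/w_i\in\{2,\dots,d\}$. We use this basis, and put $W=\operatorname{diag}(w_i)$.

The polynomial $g(h^W\zeta)/h$ has finite coefficients. Its standard part $g_0$ is the same for $h$ and $h'$. Since $h$ is new, $g_0$ contains only monomials of weight $1$. Thus $g_0(\lambda^W\zeta)=\lambda g_0(\zeta)$ for $\lambda>0$.

The zero subspace of $g_0$ is therefore spanned by eigenvectors of $W$. By orthogonality, $g_0$ is positive at every such vector. So $g_0$ is definite, and each $1/w_i$ is even.

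By convexity, $h^{-W}\xi$ and $h'^{-W}\xi'$ are finite. Their standard parts $\hat\xi,\hat\xi'$ satisfy $g_0(\hat\xi)=g_0(\hat\xi')=1$. Let $q=(\sqrt h,\sqrt{h'})$, and let $D_0$ be the kernel of $g_0$. From (4.1),

$$\mathbf D\in\Theta(q)+N\mathcal F(q),\qquad\Theta(s,t)=D_0(s^{2W}\hat\xi,\ t^{2W}\hat\xi').\tag{4.2}$$

The exponents of $\Theta$ are among $0$, $2$ and the $2w_i$. By strict convexity, $\Theta$ can vanish off the origin only if $s=t$ and $\hat\xi=\hat\xi'$.

If $\hat\xi\ne\hat\xi'$, then $\Theta$ is basic and $\Theta(1,1)>0$. Lemma 3.1 absorbs the remainder in (4.2) and inserts the $\chi_v$, and we are done.

**(v) Let $\hat\xi=\hat\xi'$. We adjust $q$ so that $\partial\mathbf D$ becomes negligible.**

Let $\hat p$ and $H$ be the gradient and the Hessian of $g_0$ at $\hat\xi$. Euler's identity and its derivative give

$$W\hat\xi\cdot\hat p=1,\qquad HW\hat\xi=(I-W)\hat p\ne0.$$

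Since $H$ is positive semidefinite,

$$\kappa=W\hat\xi\cdot HW\hat\xi=\sum_iw_i(1-w_i)\hat\xi_i\hat p_i>0.$$

Now $\Theta(s,1)=2\kappa(s-1)^2+O(|s-1|^3)$. So $\Theta$ is basic and lies in $\mathcal F_2$.

The function $\sum_iw_i\hat\xi_i\hat p_i\lambda^{w_i-1}$ takes the value $1$ at $\lambda=1$, with derivative $-\kappa$. We may therefore multiply $h$ and $h'$ by factors with standard part $1$ so that

$$\sum_iw_i\hat\xi_ih^{w_i-1}p_i=1=\sum_iw_i\hat\xi_ih'^{\,w_i-1}p_i'.\tag{4.3}$$

Relation (4.2) persists, and $h$ is still algebraic over $K(x)$. Form $L$ from the adjusted $q$, as in Section 3. The transcendence degree of $L(x)$ over $L$ is smaller by one.

Choose a $\mathbb Q$-linear functional on the exponent group of $R$ that vanishes on $\Gamma_0$ and is $1$ at the leading exponent of $q$. Multiplying each term of a series by the value of this functional at its exponent defines a $K$-linear derivation. After scaling by a factor with standard part $1$, we obtain $\partial$ with

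$$\partial q=q,\qquad\partial a\lesssim a\ \text{ for all } a,\qquad\partial a\ll1\ \text{ for finite } a.$$

Let $v_i=q^{2w_i-1}e_i\in L^n$. We have $\partial\mathbf D=\sum_i(\partial\xi_i\otimes1)\Delta p_i$, and $q^{-2w_i}\partial\xi_i$ has standard part $2w_i\hat\xi_i$. By (4.3), $\sum_iw_i\hat\xi_i\Delta\chi_{v_i}=0$ in $A_L$. Hence

$$\overline{\partial\mathbf D}\in q\sum_iN_L\,\Delta\chi_{v_i}.\tag{4.4}$$

**(vi) The certificate over $L$.**

The point $z_1=z+h^W\hat\xi\in L^n$ satisfies $D(x,z_1)\ll h$ and $D(y,z_1')\ll h'$. By Lemma 2.3(c), the vectors of $V$ and the $v_i$ are short with respect to this centre. Apply the induction hypothesis to $(L,R,R')$, $z_1$ and these vectors. We get a certificate

$$\overline{\mathbf D}=\sum_j\bar b_j\Theta_j(\psi_j),\qquad\psi_j\ll q,\quad\psi_j'\ll q'.$$

Let $r$ be a common denominator of its exponents. For each pair $\psi=\psi_j$ whose form is not $(s-t)^2$, we insert by Lemma 3.1(b):

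- the pair $(\psi,0)$, if $\Theta_j(1,1)>0$;
- the pairs $q^{1-\theta}\psi^\theta$, for $\theta\in\frac1r\mathbb Z$ with $1<\theta<2$.

The second insertion is allowed because $q^{2-2\theta}(\Delta\psi^\theta)^2\in N_L\mathcal F_2(\psi)$. To see this, divide $(s^\theta-t^\theta)^2$ by $(s^{1/r}-t^{1/r})^2$, and split a factor of degree $2\theta-2$ from each monomial of the quotient.

These insertions keep all exponents in $\frac1r\mathbb Z$ and all pairs $\ll q$. The added pairs carry only the form $(s-t)^2$.

For the enlarged certificate, put $\Lambda=q\sum_jN_L\Delta\psi_j$. For $\psi$ as above and $\theta\in\frac1r\mathbb Z$ with $1\le\theta<2$, we have in $A_L$

$$\psi^\theta\otimes\psi'^{\,2-\theta}-1\otimes\psi'^{\,2}=q^{\theta-1}(1\otimes\psi'^{\,2-\theta})\,\Delta(q^{1-\theta}\psi^\theta)\in\Lambda.$$

Symmetrically, the monomials with $0<\theta\le1$ are congruent to $\psi^2\otimes1$. So all monomials with exponents in $\frac1r\mathbb Z$ are congruent modulo $\Lambda$. If $(\psi,0)$ was inserted, they all lie in $\Lambda$.

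In either case, the forms $\Theta_j$ and $s\,\partial\Theta_j/\partial s$ take values in $\Lambda$ at $\psi$. For the terms with form $(s-t)^2$, both $(\Delta\psi_j)^2$ and $(\partial\psi_j\otimes1)\Delta\psi_j$ lie in $\Lambda$.

**(vii) Lifting to $K$.**

Lift each $\bar b_j$ to $b_j\in B^+$, and let $M=\sum_jb_j\Theta_j(\psi_j)\in A$. Then $M\in N\mathcal F(q)$. By (vi) and $\partial\psi_j\lesssim\psi_j$, we have $\overline{\partial M}\in\Lambda$. By (4.4) and property (b) over $L$, we also have $\overline{\partial\mathbf D}\in\Lambda$.

Since $\partial\Delta q=q\otimes1$, there is an $\ell\in\sum_jN\Delta\psi_j$ such that

$$U=\mathbf D-\Theta(q)-M-\ell\,\Delta q$$

satisfies $U\in N\mathcal F(q)$ and $\overline U=\overline{\partial U}=0$.

For $v\in V$, the pair $\chi_v$ is a real combination of the $\psi_j$ plus an element of $L$. This element is $\lesssim q$, so it equals $cq+qa_v$ with $c$ real and $a_v$ infinitesimal. Apply Lemma 3.2, with all the $a_v$ in $\mathcal A$. Then

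$$\mathbf D=\Big[\Theta(q)+M+\sum_{a\in\mathcal A}(\Delta(qa))^2\Big]+\Big[\ell\,\Delta q+U-\sum_{a\in\mathcal A}(\Delta(qa))^2\Big].$$

The first bracket is a certificate with properties (a) and (b). The second lies in its $N\mathcal D$. Lemma 3.1(a) completes the proof. ∎

## 5. Representation theorems

**Theorem 5.1.** *Let $f$ be a convex polynomial on $\mathbb R^n$ of degree at most $d$. Then its kernel is a finite sum*

$$D(x,y)=\sum_j\alpha_j(x)\,\beta_j(y)\,\Theta_j(\phi_j(x),\psi_j(y)),$$

*where all functions are semialgebraic, $\alpha_j,\beta_j\ge0$, and the $\Theta_j$ are basic forms. The functions $\phi_j,\psi_j$ are positive unless $\Theta_j=(s-t)^2$.*

**Proof.** Factor out the directions of constancy of $D(\cdot,0)$. We may then assume that $f$ is affine on no line.

Take two ultrafilters of semialgebraic subsets of $\mathbb R^n$. The germs of semialgebraic functions along them form real closed fields $R$ and $R'$. Apply Lemma 4.1 with $K=\mathbb R$, $V=\emptyset$, and $x,y$ the germs of the identity map.

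The square of a binomial is a monomial times $(s^a-t^a)^2$. So, by (3.1), we obtain an identity of the required kind on a product of two members of the ultrafilters. The space of pairs of ultrafilters is compact, so finitely many such products cover $\mathbb R^n\times\mathbb R^n$. Refine them to a partition into products, and extend the $\alpha_j,\beta_j$ by zero. ∎

The next lemma uses functions that are periodic in $\log s$. This is where tameness is lost.

**Lemma 5.1.** *On $(0,\infty)^2$, every basic form is a finite sum of nonnegative kernels of rank at most three.*

**Proof.** The property may be checked on each member of a finite cover by products of sets. It is preserved under multiplication by a sum of nonnegative products. By (3.1), a finite sum of products of continuous functions is such a sum near any point where it is positive.

Let the exponents of $\Theta$ lie in $\frac1r\mathbb Z$. Its extreme coefficients $c_0,c_2$ are positive. Choose $\rho>1$ so that, for $s/t\notin[1/\rho,\rho]$, each other term is at most $(c_0t^2+c_2s^2)/(2r)$ in absolute value. In that region, $\Theta$ is a sum of nonnegative trinomials.

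For $a/b\in[1/(2\rho),2\rho]$, consider

$$Q_{a,b}(z)=\frac{\Theta(az^r,b)-\Theta(a,b)z^r}{z-1}.$$

This polynomial has degree $2r-1$, a negative constant term and a positive leading coefficient. As $\lambda\to\infty$, the polynomials

$$z^k(z-1/\lambda),\qquad z^k(z/\lambda-1),\qquad0\le k\le2r-2,\tag{5.1}$$

tend to $z^{k+1}$ and $-z^k$. By homogeneity and compactness, we can fix $\lambda>1$ so that every $Q_{a,b}$ is interior to the cone generated by (5.1). The product of $z-1$ with any polynomial in (5.1) has three terms, and it is nonnegative at all integer powers of $\lambda$.

For $s=a\lambda^{ri}$, $t=b\lambda^{rj}$ and $z=\lambda^{i-j}$, we have

$$\Theta(s,t)=\lambda^{ri}\lambda^{rj}\,\Theta(a,b)+\lambda^{2rj}(z-1)Q_{a,b}(z).$$

Let $(a,b)$ vary near a fixed point, and let $i,j$ run over all integers.

The kernel $\Theta(a,b)$ is either positive, or $(a^{1/r}-b^{1/r})^2$ times a positive sum of products of continuous functions. So the first summand has the required property.

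The polynomial $Q_{a,b}$ is a combination of (5.1) with positive weights, which can be chosen affine in its coefficients. So the second summand has the property too.

Thus every point of the compact space $((0,\infty)/\lambda^{r\mathbb Z})^2$ has a product neighbourhood over which one of the two decompositions applies. ∎

**Theorem 5.2.** *Let $f$ be a convex polynomial on $\mathbb R^n$ of degree at most $d$. Then $\operatorname{epi}f$ is represented by finitely many:*

(a) *closed convex cones of dimension at most three;*

(b) *ice-cream cones, if $d\le4$;*

(c) *cones of positive semidefinite matrices of order at most $\lfloor d/4\rfloor+2$.*

**Proof.** (a) By Theorem 5.1 and Lemma 5.1, $D$ is a finite sum of nonnegative kernels $\alpha(x)\cdot\beta(y)$, where $\alpha,\beta$ take values in $\mathbb R^3$. For each one, take the closed convex cone generated by the $\alpha(x)$, and apply Lemma 2.1.

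(b) Since $(\alpha\cdot\beta)^2=\langle\alpha\alpha^{\mathsf T},\beta\beta^{\mathsf T}\rangle$, it suffices to write each basic form as a sum of squares of kernels of rank at most two. Here

$$\Theta(z^2,1)=c_0+c_1z+c_2z^2+c_4z^4,\qquad c_0,c_4>0.$$

Subtract the largest multiple of $z$ that preserves nonnegativity on $z\ge0$. The remainder has a positive double zero, which we scale to $1$. It has no cubic term, so it equals

$$(z-1)^2(\alpha+2\beta z+\beta z^2)\qquad\text{with }\alpha,\beta>0.$$

Substituting a multiple of $\sqrt{s/t}$ for $z$ and multiplying by $t^2$ gives the required squares.

(c) Averkov and Scheiderer [3] proved that a polynomial with at most $2k+1$ terms, nonnegative on $z\ge0$, equals $\sum_iz^i\sigma_i(z)$, where each $\sigma_i$ is a sum of squares of degree at most $2k$. A basic form has at most $d/2+2$ terms. Taking $k=\lfloor d/4\rfloor+1$ gives squares of kernels of rank at most $k+1$. ∎

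**Remark 5.1.** Apply the theorem to $f^0,\dots,f^m$. Then (P) becomes an equivalent conic program with a linear objective, and one formulation serves all right-hand sides. Neither Slater's condition nor boundedness is needed. In particular, every convex quartic program is a second-order cone program.

## 6. A necessary condition for tame representations

Fix positive integers $a_1,\dots,a_n$, and let $\delta_tx=(t^{a_1}x_1,\dots,t^{a_n}x_n)$. A polynomial $g$ has *weight* $\nu$ if $g(\delta_tx)=t^\nu g(x)$. For ice-cream cones, the following condition is related to the $2$-positive maps on Hahn series studied in [6].

**Theorem 6.1.** *Let $F$ be analytic near $0\in\mathbb R^n$. Let its Taylor series be a polynomial $g$ of weight $\nu>0$ plus terms of higher weight. Suppose that a convex set $S$ agrees with $\operatorname{epi}F$ near the origin, and that $S$ is represented by finitely many tame cones of dimension at most four. Then*

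$$\sum_i\min(a_i,\tau)\,x_i\,\partial_ig(x)\ \ge\ \tau g(x)\qquad\text{for all } x \text{ and } 0\le\tau\le\nu.\tag{6.1}$$

**Proof.** (i) Replace each cone by its smallest face that contains the image of the lifted feasible set, as in [7]. Some feasible point is then mapped into the relative interior of every cone.

For $y$ near $0$, the affine function $t-F(y)-\nabla F(y)\cdot(x-y)$ has minimum $0$ on $S$. By duality [17, Section 31], it equals $\sum_j\beta_j(y)\cdot\pi_j$ with $\beta_j(y)\in C_j^*$. Choose these multipliers, and a lift of $(x,F(x))$, definably [9]. Near the origin, the kernel of $F$ is then a finite sum of definable nonnegative kernels $M_j$ of rank at most four.

(ii) Fix $x$. Bounded definable functions have one-sided limits, so

$$M_j^0(s,t)=\lim_{\varepsilon\downarrow0}\varepsilon^{-\nu}M_j(\delta_{\varepsilon s}x,\delta_{\varepsilon t}x)$$

exists for $s,t>0$. It is definable, nonnegative, homogeneous of degree $\nu$, and of rank at most four.

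Let $\phi_j(\sigma)=M_j^0(e^\sigma,1)$ and $E_i=x_i\partial_ig(x)$. Then

$$\sum_j\phi_j(\sigma)=g(x)e^{\nu\sigma}-\sum_iE_ie^{a_i\sigma}+\Big(\sum_iE_i-g(x)\Big).\tag{6.2}$$

Each $\phi_j$ is measurable and locally bounded, and its translates span a space of dimension at most four. So it is an exponential polynomial of order at most four [1].

Its exponents are real. Otherwise, applying a real polynomial in $s\,d/ds$ to $M_j^0(s,1)$ would give a definable function $s^a\cos(b\log s+c)$ with $b\ne0$. This function has infinitely many isolated zeros, which is impossible.

Hence $\phi_j$ is annihilated by $\prod_{i=1}^4(d/d\sigma-b_i)$ for some real $b_1\le\dots\le b_4$. By (6.2) and nonnegativity, $\phi_j(0)=\phi_j'(0)=0$.

(iii) Let $u_1(\sigma)$ and $u_2(\sigma)$ be the divided differences of $b\mapsto e^{b\sigma}$ at $b_1,b_2,b_3$ and at $b_2,b_3,b_4$. Both are positive for $\sigma\ne0$.

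If $b_1<b_4$, they span the solutions with a double zero at $0$. Moreover, $u_2/u_1$ tends to $\infty$ as $\sigma\to\infty$, and to $0$ as $\sigma\to-\infty$. So $\phi_j$ is a nonnegative combination of them.

If $b_1=b_4$, then $\phi_j=(\alpha\sigma^2+\beta\sigma^3)e^{b_1\sigma}$. Nonnegativity forces $\beta=0$, and the conclusion is the same.

Now let $\Psi$ be smooth and convex. The linear functional $\sigma^ke^{b\sigma}\mapsto\Psi^{(k)}(b)$ sends $u_1,u_2$ to second divided differences of $\Psi$, which are nonnegative. So it is nonnegative on (6.2). Letting $\Psi$ tend to $-\min(\cdot,\tau)$ gives (6.1). ∎

## 7. A polynomial with no tame representation

In this section $n=3$ and $\delta_tx=(tx_1,t^3x_2,t^5x_3)$. We first find a polytope whose normal at one point violates (6.1). We then pass to a convex polynomial by taking power sums of reciprocal zeros. Let

$$\ell_1(x)=x_1+x_2+x_3,\qquad\ell_2(x)=(x_1-11x_3)/1.47,$$

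$$X=\{x:\ |\ell_1(x)|\le1,\ |\ell_2(x)|\le1,\ |x_2|\le0.505,\ |x_3|\le0.004\}.$$

The point $\bar x=(1.501,-0.504,0.003)$ has $\ell_1(\bar x)=1$ and satisfies the other constraints strictly. Moreover,

$$\bar x_1+3\bar x_2+3\bar x_3=-0.002<0.\tag{7.1}$$

**Lemma 7.1.** *Let $\eta>0$ be sufficiently small, and let $k\in\{1,2\}$. Suppose that $x\in X$ and $|\ell_k(x)|+\eta|x|^2\le1$. Then*

$$\Pi_k(t,x)=1-\ell_k(\delta_tx)-\eta\,(t^2x_1^2+t^6x_2^2+t^{10}x_3^2)$$

*has no complex zero with $|t|\le1$, except possibly a simple zero at $1$ or at $-1$.*

**Proof.** A real polynomial with a nonreal zero on the unit circle, or a multiple zero at $\pm1$, is divisible by $1-ct+t^2$ for some $c\in[-2,2]$. For $1-c_1t-c_2t^3-c_3t^5$, comparing coefficients shows that this requires $c\ne0$ and

$$c_1=c-1/c+c_3,\qquad-c_2=1/c+(c^2-2)c_3.\tag{7.2}$$

We exclude this for $\eta=0$ and $x\in X$.

For $k=2$ we have $c_2=0$ and $|c_3|<1/4$. This contradicts the second equation, since $|c(c^2-2)|\le4$.

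For $k=1$ we have $c_i=x_i$, and by symmetry we may take $c>0$. With $\gamma=2-c$, (7.2) gives

$$x_1-11x_3-5x_2=c+\frac4c+5(c^2-4)x_3\ \ge\ 4+\frac{\gamma^2}2-0.08\gamma\ \ge\ 3.9968.$$

On $X$, the left side is at most $1.47+2.525=3.995$. This is a contradiction.

By compactness, divisibility is still excluded on $X$ for small $\eta$. So, for $x$ as in the statement and $0\le\lambda<1$, the polynomial $\Pi_k(\cdot,\lambda x)$ has no zero on the unit circle. It equals $1$ when $\lambda=0$, so it has no zero inside the circle either. Now let $\lambda\to1$ and use Hurwitz's theorem. ∎

**Theorem 7.1.** *There is a convex polynomial in three variables, with rational coefficients, whose epigraph is not represented by finitely many tame cones of dimension at most four.*

**Proof.** (i) For a small rational $\eta>0$, let

$$g(x)=\Big(\frac{x_2}{0.505}\Big)^{20}+\Big(\frac{x_3}{0.004}\Big)^{12}+\eta\big[(x_1^6+x_2^2)^{10}+(x_1^{10}+x_3^2)^6\big].$$

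This polynomial is convex and has weight $60$. On each bounded set, $\nabla^2g\succeq c\,x_1^{58}I$ for some $c>0$. Also $g(\bar x)<1$ for small $\eta$, since $(504/505)^{20}+(3/4)^{12}<0.993$.

The set

$$X_\eta=\{x:\ g(x)\le1,\ |\ell_k(x)|+\eta|x|^2\le1\ \text{ for } k=1,2\}$$

is a convex body contained in $X$, with the origin in its interior. Define polynomials $S_{k,e}$ by

$$-t\,\frac{\partial}{\partial t}\log\Pi_k(t,x)=\sum_{e\ge1}S_{k,e}(x)\,t^e.$$

Then $S_{k,e}$ has weight $e$, and it is the sum of the $e$-th powers of the reciprocal zeros of $\Pi_k(\cdot,x)$. For $e=60j$, put

$$f=g^{j+1}+x_1^{60}(S_{1,e}+S_{2,e}).$$

This has weight $\nu=e+60$. We show that it has the required properties for large $j$.

(ii) Fix $x^0\in\partial X_\eta$. By Lemma 7.1 and Cauchy's formula on a circle of radius slightly larger than $1$, we have near $x^0$

$$S_{k,e}=\rho_k^{\,e}+O(\theta^e)\qquad\text{for some }\theta<1.$$

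The estimate also holds for first and second derivatives.

The term $\rho_k^{\,e}$ is present only if the $k$-th constraint is binding at $x^0$. In that case $\rho_k$ is the reciprocal modulus of the simple real zero. It is analytic, with $\rho_k(x^0)=1$ and $\rho_k(\delta_tx)=t\rho_k(x)$ for $t$ near $1$. So $\nabla\rho_k(x^0)\ne0$. Near $x^0$, the set $\{\rho_k\le1\}$ agrees with one of the balls $\{\pm\ell_k+\eta|x|^2\le1\}$.

It follows that the Hessian of $\omega=\log\rho_k$ at $x^0$ is positive definite on the tangent plane of this ball. Hence, near $x^0$,

$$\nabla^2\omega+C\,\nabla\omega\nabla\omega^{\mathsf T}\succeq cI$$

for some $C,c>0$. The bounds on $x_2$ and $x_3$ show that $x_1^0\ne0$ in this case. So the function $Z=x_1^{60}\rho_k^{\,e}$ satisfies, for large $e$,

$$\frac{\nabla^2Z}{Z}\ \succeq\ \frac{e^2}2\nabla\omega\nabla\omega^{\mathsf T}+e\nabla^2\omega-O(1)I\ \succeq\ \frac{ce}2I.$$

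Thus, near $x^0$, the function $f$ is the sum of $g^{j+1}$, at most two convex terms $Z$, and a remainder whose Hessian is $O(\theta^ex_1^{58})$.

At a nearby point of $\partial X_\eta$, either some $\rho_k=1$ or $g=1$. In the first case, $\nabla^2Z$ dominates the remainder. In the second, so does $\nabla^2(g^{j+1})\succeq\nabla^2g\succeq c\,x_1^{58}I$. By compactness, $\nabla^2f\succeq0$ on all of $\partial X_\eta$ for large $j$.

Every nonzero point is $\delta_tx$ for some $t>0$ and $x\in\partial X_\eta$. The matrix $\nabla^2f(\delta_tx)$ is congruent to $t^\nu\nabla^2f(x)$. So $f$ is convex on $\mathbb R^3$. It vanishes with its gradient at $0$, so $f\ge0$.

(iii) By (7.1), for small $\eta$ there is a point $x\in\partial X_\eta$ near $\bar x$ at which only $\ell_1(x)+\eta|x|^2\le1$ is binding, and whose normal $v=(1,1,1)+2\eta x$ satisfies

$$x_1v_1+3x_2v_2+3x_3v_3<0.$$

At this point $\nabla f=e\,x_1^{60}\nabla\rho_1+O(1)$, and $\nabla\rho_1$ is a positive multiple of $v$. For large $j$, therefore,

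$$x_1\partial_1f+3x_2\partial_2f+3x_3\partial_3f<0\le3f(x).$$

This violates (6.1) with $\tau=3$, and Theorem 6.1 completes the proof. ∎

**Corollary 7.1.** *There is a compact, strictly convex body in $\mathbb R^4$ that is not represented by finitely many tame cones of dimension at most four. It is given by one convex polynomial inequality whose gradient does not vanish on the boundary, and its boundary has strictly positive curvature except at two points.*

**Proof.** With $f$ and $\nu$ as above, take

$$\{(x,t):\ f(x)+|x|^{2\nu}+(t-1)^2\le1\}.$$

The defining polynomial is strictly convex and satisfies Slater's condition. Its Hessian is positive definite for $x\ne0$. Near the origin, the set is the epigraph of $1-\sqrt{1-f-|x|^{2\nu}}$. This function is $f/2$ plus terms of higher weight, so Theorem 6.1 applies. ∎

**Remark 7.1.** Three variables are the fewest possible in Theorem 7.1. The epigraph of a convex polynomial in two variables is itself a section of a semialgebraic cone of dimension four.

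By Theorem 5.2(b), any example has degree at least six. We do not know the least degree that occurs. Nor do we know whether the order of the blocks in Theorem 5.2(c) can be bounded independently of $d$.
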